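# WHAT THE INNER PRODUCTS OF $k$ POINTS SAY ABOUT RANDOM PROJECTIONS

Claude

*Autonomous unpublished manuscript*

Suppose the normalized Gram matrix of $k$ points drawn from a high-dimensional data set has a limiting distribution. We show that this fixes the limiting law of the $m$-bin histogram of a random projection to within $7m/k$, in expected total variation under the best coupling. We construct data on a sphere for which, with equally spaced cut points, the error is at least a constant times $\min(1,m/k)$.

**1. Introduction.** Projection pursuit looks for views of a data set that differ from the typical view, so it matters which features of the data govern the typical view. Diaconis and Freedman (1984) found that pairs of points can be enough. If most points have about the same length and most pairs are nearly orthogonal, then most projections are nearly Gaussian. Meckes (2009) gave rates, Dümbgen and Del Conte-Zerial (2013) proved a converse, and Wee and Tatikonda (2023) allowed the inner products to concentrate at a nonzero value.

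When the data have factors or clusters, the projection depends on the direction, and the object to study is its law. Diaconis and Freedman close their paper with an infinite list of conditions that together make this law converge. The $k$th condition involves $k$ points at a time. They had hoped that pairs would suffice. They report a counterexample (Diaconis and Freedman, 1982), but suggest that something of the idea might survive. We know of no later result on how much is lost when the list is cut off.

This paper finds the order of the loss for histograms. Estimating $m$ bin probabilities from $k$ points gives an error of order $\sqrt{m/k}$, which is the obvious guess. The worst-case order is in fact $\min(1,m/k)$. The main work is the lower bound. Its random histograms cannot be chosen freely, because all their randomness must come from the direction in which one data set is viewed.

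To state the results, let $x_1,\dots,x_n$ be vectors in $\mathbb R^p$. The data depend on an index $\nu$, and $n,p\to\infty$ with $\nu$. Let $\gamma$ be uniform on the unit sphere $S_{p-1}$. Let $\theta_\nu$ be the empirical distribution of $\gamma\cdot x_1,\dots,\gamma\cdot x_n$, and let $\pi_\nu$ be the law of this random probability. Fix $k\ge2$, and draw $X_1,\dots,X_k$ from the data with replacement. Consider two conditions:

(1.1) The $k\times k$ matrix $(X_a\cdot X_b/p)$ converges in law.

(1.2) For each $s\in\mathbb R^k$, the variable $\|s_1X_1+\dots+s_kX_k\|^2/p$ converges in law.

Condition (1.2) is the $k$th item on the list, and it implies the earlier items. It follows from (1.1). For $k=2$, condition (1.1) is the one that Diaconis and Freedman had hoped would suffice.

For a partition $\mathcal B$ of the line into $m$ Borel sets, called bins, put

$$\|\theta-\theta'\|_{\mathcal B}=\tfrac12\sum_{B\in\mathcal B}|\theta(B)-\theta'(B)|,\qquad \|\theta-\theta'\|_\infty=\sup_t|\theta(-\infty,t]-\theta'(-\infty,t]|.$$

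For laws $\pi,\pi'$ of random probabilities, put

$$D_{\mathcal B}(\pi,\pi')=\inf E\|\theta-\theta'\|_{\mathcal B},\qquad D_\infty(\pi,\pi')=\inf E\|\theta-\theta'\|_\infty,$$

the infima being over all couplings of $\theta\sim\pi$ and $\theta'\sim\pi'$. Throughout, $c$ and $C$ denote positive universal constants.

THEOREM 1.1. *Under* (1.2), *the sequence $\pi_\nu$ is tight, and any two of its weak limit points $\pi,\pi'$ satisfy*

(a) $D_{\mathcal B}(\pi,\pi')\le 7m/k$ *for every partition $\mathcal B$ into $m\ge2$ bins;*

(b) $D_\infty(\pi,\pi')\le C(\log k)^3/k$.

The main result says that (a) cannot be improved beyond its constant, even under the stronger condition (1.1) and with all the lengths equal.

THEOREM 1.2. *Let $k,m\ge2$, and let $\mathcal B$ consist of the $m$ right-closed intervals with cut points $0,1/m,\dots,(m-2)/m$. There is a sequence of data sets, satisfying* (1.1) *and $\|x_j\|^2=p$ for all $j$, for which $\pi_\nu$ has two limit points with*

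$$D_{\mathcal B}(\pi,\pi')\ge c\min(1,m/k).$$

*There is also such a sequence with $D_\infty(\pi,\pi')\ge c/k$.*

Thus no finite part of the list forces convergence. The worst-case error for $m$ bins tends to zero exactly when $k/m\to\infty$. For the Kolmogorov distance, the two bounds differ by a logarithmic factor, which we have not removed.

Theorem 1.1 is proved in Section 2. Part (a) adapts the polynomial kernel of Newman and Shapiro (1964); see also Fang and Fawzi (2021). For two bins it amounts to a known moment-matching bound (Kong and Valiant, 2017). Part (b) was suggested by quantum algorithms that estimate many probabilities at once (van Apeldoorn, 2021).

Section 3 gives examples on the circle with error of order $1/k$. They use a familiar device, widely separated frequencies, for making functions with equal higher-order autocorrelations; see Chazan and Weiss (1970) and Grünbaum and Moore (1995). Section 4 gains the factor $m$ by linking many circles through a system of parity equations. Hiding a global difference from small subsets by parities is due to Cai, Fürer and Immerman (1992), and random systems were used in this way by O'Donnell, Wright, Wu and Zhou (2014). What is new here is a combination in which the two effects multiply, and a proof that the hidden difference survives projection and binning. Section 5 shows that many dimensions are needed for such an example.

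**2. Proof of Theorem 1.1.** Write $\theta^k$ for the $k$-fold product of $\theta$.

LEMMA 2.1. *Under* (1.2), *the sequence $\pi_\nu$ is tight, and the measure $\int\theta^k\,\pi(d\theta)$ is the same for all limit points $\pi$.*

PROOF. The measure $E\theta_\nu^k$ is the law of $(\gamma\cdot X_1,\dots,\gamma\cdot X_k)$. The combination $\sum s_a\gamma\cdot X_a$ is distributed as the product of the independent variables $\sqrt p\,\gamma_1$ and $\|\sum s_aX_a\|/\sqrt p$. Both converge in law, so $E\theta_\nu^k$ converges weakly by the Cramér–Wold device. In particular $E\theta_\nu$ is tight, and hence so is $\pi_\nu$. Finally, $\theta\mapsto\int f\,d\theta^k$ is bounded and continuous when $f$ is. □

In the next lemma, $dy$ is the uniform probability on $S_{m-1}$.

LEMMA 2.2. *For $m\ge2$ and $k\ge1$, there is a real polynomial $Q$ of degree at most $k$ such that, for all $x\in S_{m-1}$,*

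$$\int Q(x\cdot y)^2\,dy=1,\qquad\int\|x-y\|^2Q(x\cdot y)^2\,dy\le12m^2/k^2.$$

PROOF. If $k\le m$, take $Q=1$. Otherwise, let $Q_j$ be the orthonormal polynomials for the law of $x\cdot y$. These are Gegenbauer polynomials (Szegő, 1975, Section 4.7). They satisfy $tQ_j=a_{j+1}Q_{j+1}+a_jQ_{j-1}$, with $a_j>0$ and

$$4a_j^2=1-\frac{(m-2)(m-4)}{(2j+m-2)(2j+m-4)},\qquad j\ge2.$$

So $2a_j\ge1-m^2/k^2$ for $j>k/2$.

Put $i=\lfloor k/2\rfloor$ and $L=k-i+2$. Let $Q=\sum_{j=i}^kb_jQ_j$, where $b_j$ is proportional to $\sin(\pi(j-i+1)/L)$ and $\sum b_j^2=1$. Then $\sum b_{j-1}b_j=\cos(\pi/L)$, so

$$\int(x\cdot y)Q(x\cdot y)^2dy=\sum_{j=i+1}^k2a_jb_{j-1}b_j\ge\Big(1-\frac{m^2}{k^2}\Big)\cos\frac\pi L\ge1-\frac{m^2+2\pi^2}{k^2}.$$

Now use $\|x-y\|^2=2-2x\cdot y$ and $2\pi^2\le5m^2$. □

Given a probability vector $w=(w_1,\dots,w_m)$, let $U$ have coordinates $\pm\sqrt{w_i}$, with independent fair signs. Given $U$, draw $Y$ from the density $Q(U\cdot y)^2$. Call $Y$ the *blur of $w$ of degree $k$*. Averaging over the signs removes every monomial containing an odd power of some $U_i$. Hence the density of $Y$ is a polynomial in $w$ of degree at most $k$. By the Cauchy–Schwarz inequality,

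$$E\,\tfrac12\sum_i|w_i-Y_i^2|\le E\|U-Y\|\le\sqrt{12}\,m/k.\tag{2.1}$$

With Lemma 2.1, the following proposition proves the theorem.

PROPOSITION 2.1. *If $\int\theta^k\,\pi(d\theta)=\int\theta^k\,\pi'(d\theta)$, then bounds* (a) *and* (b) *of Theorem* 1.1 *hold.*

PROOF. (a) Let $Y$ be the blur of degree $k$ of the vector of bin probabilities. That vector has the same moments up to degree $k$ under $\pi$ and $\pi'$, so $Y$ has the same law under both. Couple $\theta$ and $\theta'$ so that they produce the same $Y$, and apply (2.1) twice.

(b) We may assume $k\ge4$. To break ties, replace $\theta$ by its product with Lebesgue measure on $[0,1]$, and order $\mathbb R\times[0,1]$ lexicographically. Choose $s=2^L$ with $k/4<s\le k/2$, and put $k'=\lfloor k/(2L)\rfloor$.

Draw $s-1$ independent points from the extended measure. They cut the space into $s$ cells, whose masses are distributed as uniform spacings. The largest mass has expectation at most $(1+\log s)/s$. For each level $l=1,\dots,L$, merge the cells into $M=2^l$ groups of $s/M$ consecutive cells. Let $Y^l$ be a blur of degree $k'$ of the vector $w^l$ of group masses, using independent randomization at each level.

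Since $s-1+Lk'\le k$, the joint law of the sample and the blurs depends linearly on $\theta^k$. It is therefore the same under $\pi$ and $\pi'$. As in (a), it suffices to recover the distribution function of $\theta$ from these objects, with expected uniform error at most $C(\log k)^3/k$.

The set $(-\infty,t]\times[0,1]$ consists of an initial run of fewer than $s$ cells and a subset of the next cell. The sample determines the run, and the run is a disjoint union of at most one group from each level. Estimate its mass by the sum of the corresponding $(Y_i^l)^2$. Uniformly in $t$, the error is at most the largest cell mass plus

$$\sum_{l=1}^L\max_i|w_i^l-(Y_i^l)^2|.\tag{2.2}$$

At a fixed level, write $Y=U\cos\phi+V\sin\phi$, with $0\le\phi\le\pi$. Here $V$ is a uniform unit vector orthogonal to $U$, and $\phi$ is independent of $(U,V)$. Then

$$|Y_i^2-U_i^2|\le2\sin\phi\,(U_i^2+V_i^2).$$

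Lemma 2.2 gives $E\sin\phi\le CM/k'$. The bound on spacings gives $E\max U_i^2\le C(\log k)/M$. The same bound holds for $E\max V_i^2$, because $V$ times an independent $\chi_{M-1}$ variable is a Gaussian vector with coordinate variances at most 1. So each term of (2.2) has expectation at most $C(\log k)/k'\le C(\log k)^2/k$. □

**3. Examples on the circle.** A *cloud* is a probability $\mu$ on the unit sphere of some $\mathbb R^d$. Given a standard Gaussian vector $\zeta$ in $\mathbb R^d$, form the distribution of $\zeta\cdot y$ under $\mu(dy)$. Let $\pi_\mu$ be the law of this random probability. Call two clouds *$k$-equivalent* if the Gram matrix of $k$ independent draws has the same law for both.

LEMMA 3.1. *If $\mu$ and $\mu'$ are $k$-equivalent clouds in $\mathbb R^d$, there are data sets satisfying* (1.1) *and $\|x_j\|^2=p$ for which $\pi_\mu$ and $\pi_{\mu'}$ are limit points of $\pi_\nu$.*

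PROOF. Take $n=\nu$ and $p=d+\nu$. Choose unit vectors $y_1,\dots,y_n$ in $\mathbb R^d$ whose empirical distribution tends to $\mu$ along even $\nu$ and to $\mu'$ along odd $\nu$. Put $x_j=\sqrt p\,(y_j,0)$. Then (1.1) holds. The first $d$ coordinates of $\sqrt p\,\gamma$ converge in law to $\zeta$. The projection of a measure is jointly continuous in the measure and the projecting vector, and the claim follows. □

We will use the identity

$$\frac1{2\pi}\int_{\eta-\alpha}^{\eta+\alpha}\cos q\omega\,d\omega=\frac{\sin q\alpha\,\cos q\eta}{\pi q}.\tag{3.1}$$

PROPOSITION 3.1. *There are $k$-equivalent clouds in $\mathbb R^2$ whose projections $\theta,\theta'$ satisfy $E|\theta(0,\infty)-\theta'(0,\infty)|\ge c/k$ under every coupling.*

PROOF. Let $q$ be the least odd integer with $q\ge\max(k,5)$. Relative to the uniform probability on the circle, take the two densities

$$f_\pm(\omega)=1+\tfrac12\cos\omega\pm\tfrac14\cos q\omega.$$

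Rotating $k$ draws through a common uniform angle $\psi$ preserves their Gram matrix. The rotated draws have joint density $E\prod_{a=1}^kf_\pm(\omega_a-\psi)$. Expand the product. A term depends on the sign only if it has an odd number of factors $\cos q(\omega_a-\psi)$. The frequencies in $\psi$ of the product of those factors are odd multiples of $q$. The remaining factors have total degree at most $k-1<q$. So the term has mean zero, and the clouds are $k$-equivalent.

Let $\eta$ be the angle of $\zeta$. By (3.1), the two values of $\theta(0,\infty)$ are, in some order, $\frac12+h_\pm(\eta)/(2\pi)$, where

$$h_\pm(\eta)=\cos\eta\pm\frac{\cos q\eta}{2q}.$$

By symmetry we may take $\eta$ uniform on $[0,\pi]$. Both functions decrease on $[\pi/6,5\pi/6]$. They exceed $0.7$ to the left of this interval and are below $-0.7$ to its right. On $[\pi/3,2\pi/3]$ they lie in $[-0.6,0.6]$. So for $\eta$ in the last interval, $h_\pm(\eta)$ is the upper $\eta/\pi$ quantile of the law of $h_\pm$.

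The quantile coupling minimizes the mean absolute difference. Under any coupling, then, the two variables differ in the mean by at least

$$\frac1{\pi q}\int_{\pi/3}^{2\pi/3}|\cos q\eta|\,d\eta\ge\frac1{\pi q}\Big(\frac\pi6-\frac1{2q}\Big)\ge\frac1{8q}.\qquad□$$

This proves the assertion about $D_\infty$ in Theorem 1.2. Since 0 is a cut point, it also proves the assertion about $D_{\mathcal B}$ for $m$ below any fixed constant.

**4. Examples with many factors.** For large $m$, the example has $N$ blocks, with $N$ proportional to $m$. Each block carries a sign on a wave of frequency $q$. Seeing one block's wave takes $q$ points, and a parity system prevents anything from being learned until a fixed fraction of the blocks is seen. So the Gram matrix needs order $Nq$ points to distinguish the two clouds. On the other hand, a histogram known to within $c/q$ displays most of the signs.

The first lemma is a standard property of random parity systems. Put $\beta=10^{-6}$.

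LEMMA 4.1. *Let $N$ be a positive multiple of $30$, and let $I$ have $N/10$ elements. There are triples $I_1,\dots,I_N\subset I$ and signs $\sigma_1,\dots,\sigma_N$ with the following properties.*

(a) *If $J\ne\emptyset$ and each $i\in I$ lies in $I_j$ for an even number of $j\in J$, then $|J|>\beta N$.*

(b) *For each $\tau\in\{-1,1\}^I$, more than $N/4$ indices $j$ have $\sigma_j\ne\prod_{i\in I_j}\tau_i$.*

PROOF. Split $I$ into three equal parts. Form each triple by drawing one element from each part, all draws being independent and uniform. If a set $J$ of size $s$ has the evenness property, then $s$ is even, and within each part the $s$ draws can be matched in equal pairs. There are at most $s^{s/2}$ matchings, so the chance is at most $(30s/N)^{3s/2}$. Thus (a) fails with probability at most

$$\sum_{2\le s\le\beta N}(eN/s)^s(30s/N)^{3s/2}\le\sum_{s\ge2}2^{-s}<1.$$

Fix triples satisfying (a), and choose the signs at random. By Hoeffding's inequality, (b) fails with probability at most $2^{N/10}e^{-N/8}<1$. □

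Let $K\ge1000$ be a universal integer, to be chosen below. By Section 3, we may assume $m\ge30K^4$. Put

$$N=30\lfloor m/(30K^4)\rfloor,\qquad q=\lceil k/(\beta N)\rceil.\tag{4.1}$$

Work in the orthogonal sum of $\mathbb R^I$, with orthonormal basis $(v_i)$, and $N+1$ planes, numbered $0,\dots,N$. Let $u_j(\omega)$ be the unit vector at angle $\omega$ in plane $j$.

The cloud $\mu'$ has an atom of mass $0.6$ at $u_0(0.4)$ and an atom of mass $0.3$ at $u_0(1.4)$. The rest of it consists of $5N$ *clusters*, each of mass $1/(50N)$. Clusters $5j-4,\dots,5j$ form *block $j$*. Cluster $l$ of block $j$ is carried by the points

$$\rho\,u_0(t_l)+\frac Km\,u_j(\omega)+\frac{K^2}m\sum_{i\in I_j}\varepsilon_iv_i,\qquad t_l=\frac12+\frac l{10N}.\tag{4.2}$$

Here $\omega$ is an angle, each $\varepsilon_i$ is a sign, and $\rho=\sqrt{1-(K^2+3K^4)/m^2}$. These points are unit vectors, and $1-\rho<1/m$. Relative to the uniform probability, the density of $(\omega,\varepsilon)$ is

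$$\begin{cases}1&\text{in the first three clusters of the block,}\\ 1+\cos\omega&\text{in the fourth,}\\ 1+\sigma_j\big(\prod_{i\in I_j}\varepsilon_i\big)\cos q\omega&\text{in the fifth.}\end{cases}\tag{4.3}$$

The cloud $\mu$ is defined in the same way, with every $\sigma_j$ replaced by 1.

LEMMA 4.2. *The clouds $\mu$ and $\mu'$ are $k$-equivalent.*

PROOF. Draw $k$ points, and condition on the atom or cluster from which each comes. These labels have the same law for both clouds. Rotate each plane $j\ge1$ through a uniform angle $\psi_j$, and multiply each $v_i$ by a fair sign $\tau_i$, all independently. This preserves the Gram matrix.

The joint density of the transformed coordinates is the mean, over $\psi$ and $\tau$, of a product of densities (4.3), each evaluated at $\omega-\psi_j$ and $(\tau_i\varepsilon_i)$. Expand the product. Call a cosine factor *slow* if it comes from a fourth cluster, and *fast* if it comes from a fifth. For a given term, let $J$ be the set of blocks contributing an odd number of fast factors. If $J$ is empty, the term is the same for both clouds.

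Suppose $J$ is nonempty and the term has nonzero mean. The term contains the factor $\prod_{j\in J}\prod_{i\in I_j}\tau_i$, so $|J|>\beta N$ by Lemma 4.1(a). For $j\in J$, the frequencies in $\psi_j$ of the product of the fast factors are odd multiples of $q$. So block $j$ must also contribute at least $q$ slow factors. The term then has more than $q\beta N\ge k$ factors, which is impossible. □

Turn to the projections. Multiply the line by $m$, so that the cut points become $0,1,\dots,m-2$. Let $\theta$ be the distribution of $m\zeta\cdot y$ under $\mu$, and $\theta'$ that of $m\zeta'\cdot y$ under $\mu'$. Write the component of $\zeta$ in plane $j\ge1$ as $(r_j/K)u_j(\eta_j)$, with $r_j\ge0$. For cluster $l$ of block $j$, put

$$a_l=m\rho\,\zeta\cdot u_0(t_l),\qquad b_j=K^2\sum_{i\in I_j}|\zeta\cdot v_i|,\qquad A_l=a_l+b_j.$$

The cluster is a union of eight circles, and it projects to within $r_j+b_j$ of $a_l$. Its *top circle* is the one with $\varepsilon_i=\operatorname{sign}(\zeta\cdot v_i)$, and this projects to $A_l+r_j\cos(\omega-\eta_j)$. Primes denote the same quantities for $\zeta'$. On the top circle of the fifth cluster, the coefficient of $\cos q\omega$ in the two clouds is

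$$S_j=\prod_{i\in I_j}\operatorname{sign}(\zeta\cdot v_i),\qquad S_j'=\sigma_j\prod_{i\in I_j}\operatorname{sign}(\zeta'\cdot v_i).$$

Take $\operatorname{sign}0=1$. By Lemma 4.1(b), whatever $\zeta$ and $\zeta'$ may be,

$$S_j\ne S_j'\quad\text{for more than }N/4\text{ blocks.}\tag{4.4}$$

The plan is to show that most of these disagreements are visible in the histograms. Call block $j$ *regular* for $\zeta$ if

$$8\le r_j\le K^{3/2},\qquad K^2|\zeta\cdot v_i|>K^{3/2}\ \text{ for }i\in I_j,$$

$$r_h+b_h\le K^3(1+|h-j|)\ \text{ for }h=1,\dots,N.$$

In a regular block, the top circle of each cluster projects entirely above the other seven. For a cluster $l$ in such a block, define the integer $z_l$ and the angle $\alpha_l\in(0,\pi)$ by

$$z_l=\lceil A_l\rceil+1=A_l+r_j\cos\alpha_l.$$

Thus $0<\cos\alpha_l<1/4$. Call the block *legible* if it is regular and

$$|\sin\eta_j|\ge K^{-3},\qquad|\cos q\eta_j|\ge K^{-3},\qquad|\sin q\alpha_{5j}|\ge K^{-3}.\tag{4.5}$$

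LEMMA 4.3. *For standard Gaussian $\zeta$, each block is legible with probability at least $1-CK^{-1/2}$.*

PROOF. The variable $r_j/K$ has the Rayleigh law, so the first two conditions for regularity fail with probability at most $CK^{-1/2}$. Also $E(r_h+b_h)^2\le CK^4$. By Chebyshev's inequality and summation over $h$, the third fails with probability at most $CK^{-2}$. Since $\eta_j$ is uniform, the first two inequalities in (4.5) fail with probability at most $CK^{-3}$.

For the last inequality, condition on $A_{5j}$, which is independent of $r_j$. The density of $r_j$ is at most $1/K$. On $8\le r_j\le K^{3/2}$ we have $d\alpha_{5j}/dr_j\ge r_j^{-2}\ge K^{-3}$. So the law of $\alpha_{5j}$, restricted to this event, has density at most $K^2$. For every $q$, the set of $\alpha\in(0,\pi)$ with $|\sin q\alpha|<K^{-3}$ has length at most $\pi K^{-3}$. This contributes probability at most $\pi/K$. □

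Let $\Omega$ be the event that the component of $\zeta$ in plane 0 has length in $[1/2,1]$ and angle in $[-0.1,0.1]$. Its probability is a positive universal constant. Fix $K$ so large that each block fails to be legible with probability at most $P(\Omega)/32$.

On $\Omega$, the function $t\mapsto m\zeta\cdot u_0(t)$ has derivative at most $-m/7$ on $[0.4,1.4]$. Its values there lie between $0.03m$ and $0.96m$. So the two atoms project into distinct bounded bins. Since $m/N\ge K^4$ and $K\ge1000$,

$$|a_l-a_{l'}|\ge10K^3|l-l'|.\tag{4.6}$$

Moreover, every $a_l$ lies between the projected atoms, at distance at least $10K^3$ from each. Define the *window*

$$W_l=\big(\lfloor a_l\rfloor-2K^3,\ \lfloor a_l\rfloor+2K^3\big].$$

The windows are disjoint unions of bins. Put

$$\Delta_j=400\pi N\sum|\theta(B)-\theta'(B)|,$$

where the sum is over the bins in the five windows of block $j$. Then

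$$\sum_j\Delta_j\le800\pi N\,\|\theta-\theta'\|_{\mathcal B}.\tag{4.7}$$

The next lemma is deterministic.

LEMMA 4.4. *There is a $\delta>0$, depending only on $K$, with the following property. Suppose $\zeta\in\Omega$ and $\|\theta-\theta'\|_{\mathcal B}<0.1$. Suppose block $j$ is legible for $\zeta$ and regular for $\zeta'$. If $\Delta_j<\delta/q$, then $S_j=S_j'$.*

PROOF. First we locate the clusters of $\theta'$. The bin containing the heavier atom of $\theta$ has $\theta'$-mass above $0.5$, so it contains the heavier atom of $\theta'$. The bin containing the lighter atom of $\theta$ has $\theta'$-mass above $0.2$, so it contains the lighter atom of $\theta'$. Hence $|m(\zeta-\zeta')\cdot u_0(t)|\le1$ at $t=0.4$ and $t=1.4$. Each $u_0(t_l)$ is a combination of $u_0(0.4)$ and $u_0(1.4)$ with coefficients in $[0,1]$. So $|a_l-a_l'|\le2$ for all $l$.

Let $l$ be in block $j$. By regularity, in both projections, cluster $l$ falls inside $W_l$, while any other cluster $l'$ falls within $3K^3|l-l'|$ of $a_{l'}$. By (4.6), the window $W_l$ therefore contains cluster $l$ and nothing else, for both $\theta$ and $\theta'$.

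Drop the subscript $j$. For an integer $z\in W_l$, put

$$T_l(z)=400\pi N\,\theta\big(W_l\cap(z,\infty)\big),$$

and define $T_l'(z)$ from $\theta'$, using the same window. Then $|T_l(z)-T_l'(z)|\le\Delta$. Each circle has mass $1/(400N)$. So $T_l(z)=0$ for $z\ge A_l+r$, and $T_l(z)\ge\pi$ for $z\le A_l-r$. For $z=A_l+r\cos\alpha$ with $0<\alpha<\pi$, identity (3.1) gives

$$T_l(z)=\begin{cases}\alpha&\text{in the first three clusters,}\\ \alpha+\sin\alpha\cos\eta&\text{in the fourth,}\\ \alpha+(S/q)\sin q\alpha\,\cos q\eta&\text{in the fifth.}\end{cases}\tag{4.8}$$

The same statements hold with primes. Below, the constants in $O(\cdot)$ depend only on $K$, and $\delta$ is taken small in terms of them.

*The first three clusters fix the centers and the radius.* Let $l$ be one of these clusters, and let $z$ be $z_l$ or $z_l-1$. Then $T_l(z)$ lies in $[\pi/3,\pi/2]$, so $T_l'(z)$ lies in $(0,\pi)$. Hence (4.8) applies to both projections, and

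$$\frac{z-A_l}r=\cos T_l(z),\qquad\frac{z-A_l'}{r'}=\cos T_l'(z).$$

Subtracting the equations for the two values of $z$ gives $|1/r-1/r'|\le2\Delta$. Since $r,r'\le K^{3/2}$, it follows that $r-r'=O(\Delta)$, and then that $A_l-A_l'=O(\Delta)$.

Within the block, $g_l=A_l-A_l'$ is a linear combination of $1$, $\cos t_l$ and $\sin t_l$. The $t_l$ are equally spaced, so

$$g_{l+3}=g_l+\Big(1+2\cos\frac1{10N}\Big)(g_{l+2}-g_{l+1}).$$

Thus $g_l=O(\Delta)$ in the last two clusters as well. For those clusters we may therefore write $z_l=A_l'+r'\cos\alpha_l'$, with $\alpha_l'\in(0,\pi)$ and

$$\alpha_l-\alpha_l'=O(\Delta).\tag{4.9}$$

*The fourth cluster fixes the angle.* Apply (4.8) at $z_l$. By (4.9) and $\sin\alpha_l>1/2$, we get $\cos\eta-\cos\eta'=O(\Delta)$. Only cosines of multiples of $\eta$ and $\eta'$ enter (4.8), so we may take both angles in $[0,\pi]$. Since $\sin\eta\ge K^{-3}$, it follows that $\eta-\eta'=O(\Delta)$.

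*The fifth cluster fixes the sign.* Apply (4.8) at $z_l$ and multiply by $q$. By (4.9),

$$S\sin q\alpha_l\cos q\eta-S'\sin q\alpha_l'\cos q\eta'=O(q\Delta).$$

Replacing $\alpha_l'$ by $\alpha_l$ and $\eta'$ by $\eta$ costs another $O(q\Delta)$. Now (4.5) gives $|S-S'|K^{-6}=O(q\Delta)$. Since $q\Delta<\delta$, this forces $S=S'$ when $\delta$ is small enough. □

PROOF OF THEOREM 1.2. Any coupling of the two random projections lifts, by conditional distributions, to a coupling of standard Gaussian vectors $\zeta$ and $\zeta'$. The expected number of blocks that are illegible for at least one of the two vectors is at most $NP(\Omega)/16$. So with probability at least $P(\Omega)/2$, the event $\Omega$ occurs and at most $N/8$ blocks are of this kind.

On that event, (4.4) gives at least $N/8$ blocks that are legible for both vectors and have $S_j\ne S_j'$. By Lemma 4.4 and (4.7),

$$\|\theta-\theta'\|_{\mathcal B}\ge\min\Big(0.1,\ \frac{\delta}{6400\pi q}\Big).$$

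Hence $D_{\mathcal B}(\pi_\mu,\pi_{\mu'})\ge c/q$. By (4.1), $1/q\ge\frac12\min(1,\beta N/k)$ and $N\ge m/(2K^4)$. Lemmas 4.2 and 3.1 supply the data sets. Proposition 3.1 covers $m<30K^4$ and the assertion about $D_\infty$. □

**5. Final remarks.** The clouds in Section 4 have dimension of order $m$. For a constant error at $k=m$, this is necessary up to a logarithm. The proof combines the packing argument of Dudley (1978) with the comparison sets of Yatracos (1985).

PROPOSITION 5.1. *If $\mu$ and $\mu'$ are $k$-equivalent clouds in $\mathbb R^d$, and $\mathcal B$ consists of $m\ge2$ intervals, then*

$$D_{\mathcal B}(\pi_\mu,\pi_{\mu'})\le C\sqrt{d\log(mk)/k}.$$

PROOF. Suppose $L$ vectors $\zeta$ give histograms of $\mu$ at mutual distances above $1/k$. For each pair of these vectors, a point drawn from $\mu$ lands in different bins with probability above $1/k$. So some set of $s=\lceil2k\log L\rceil$ points separates all the pairs. The bins of these points are determined by at most $ms$ affine inequalities in $\zeta$. Hence

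$$L\le\sum_{i\le d}\binom{ms}{i}\le\big(e(1+ms/d)\big)^d,$$

which gives $\log L\le Cd\log(mk)$. The histograms of each cloud therefore have a $1/k$-net whose size obeys this bound.

For each pair of histograms, one from each net, take the union of the bins where the first exceeds the second. Let $\mathcal A$ be the family of these sets. Then

$$\|\theta-\theta'\|_{\mathcal B}\le4/k+\max_{A\in\mathcal A}|\theta(A)-\theta'(A)|.$$

By $k$-equivalence, a sample of size $k$ from $\theta$ has the same unconditional law as one from $\theta'$. Couple so that the samples coincide. Compare both measures with the empirical distribution of the sample, using Hoeffding's inequality for each $A\in\mathcal A$. □

REMARK 1. Theorem 1.2 concerns the worst case, and for particular limits pairs do suffice. Suppose (1.1) holds for $k=2$, and in the limit the inner product is a measurable function of the two lengths. In any subsequential limit of a larger Gram matrix, the diagonal entries are independent and identically distributed, and they determine the other entries. So (1.1) holds for every $k$, and $\pi_\nu$ converges by Theorem 1.1(b). Nearly orthogonal data are the case where the function is zero.

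REMARK 2. For the Kolmogorov distance, the worst-case error lies between $c/k$ and $C(\log k)^3/k$. We do not know whether any logarithm is needed.

## REFERENCES

CAI, J.-Y., FÜRER, M. and IMMERMAN, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* **12** 389–410.

CHAZAN, D. and WEISS, B. (1970). Higher order autocorrelation functions as translation invariants. *Inform. and Control* **16** 378–383.

DIACONIS, P. and FREEDMAN, D. (1982). Asymptotics of graphical projection pursuit. Technical Report 195, Dept. Statistics, Stanford Univ. (Cited as reported in the 1984 paper.)

DIACONIS, P. and FREEDMAN, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12** 793–815.

DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

DÜMBGEN, L. and DEL CONTE-ZERIAL, P. (2013). On low-dimensional projections of high-dimensional distributions. *Inst. Math. Stat. Collect.* **9** 91–104.

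FANG, K. and FAWZI, H. (2021). The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* **190** 331–360.

GRÜNBAUM, F. A. and MOORE, C. C. (1995). The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. *Acta Cryst. A* **51** 310–323.

KONG, W. and VALIANT, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45** 2218–2247.

MECKES, E. (2009). Quantitative asymptotics of graphical projection pursuit. *Electron. Commun. Probab.* **14** 176–185.

NEWMAN, D. J. and SHAPIRO, H. S. (1964). Jackson's theorem in higher dimensions. In *On Approximation Theory* 208–219. Birkhäuser, Basel.

O'DONNELL, R., WRIGHT, J., WU, C. and ZHOU, Y. (2014). Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In *Proc. 25th ACM–SIAM Symposium on Discrete Algorithms* 1659–1677.

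SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence.

VAN APELDOORN, J. (2021). Quantum probability oracles & multidimensional amplitude estimation. In *Proc. 16th Conference on the Theory of Quantum Computation, Communication and Cryptography*.

WEE, T. L. H. and TATIKONDA, S. (2023). Random projections beyond zero overlap. arXiv:2312.01248.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
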